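\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\chifix}{\chi^{\mathrm{fix}}}

\begin{document}

\title[On the onset of superadditivity for random orthogonal channels]{On the onset of superadditivity for random orthogonal quantum channels with a fixed environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the channels with output dimension $n$ and fixed environment dimension $k$ that are defined by a Haar-distributed real isometry, with input dimension a fixed fraction of $kn$. We ask how many copies are needed before Bell states help to transmit classical information. For input ensembles chosen independently of the channel, we show that the gain per copy in expected Holevo quantity vanishes as $n\to\infty$ if and only if the number of copies is $o(n^2)$. The gain comes from encoding the message in the way the copies are paired. For ensembles adapted to the channel, we compute the Holevo capacity per copy of every fixed tensor power up to an error $O(k^{-1/4})$ that does not depend on the power. For large $k$, the classical capacity asymptotically exceeds all these values by a common positive constant. The limits of large dimension and of many copies therefore do not commute.
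\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The best rate for sending classical messages through a quantum channel $\Lambda$ is given by the formula \cite{Hol98,SW97}
\begin{equation}\label{eq:capacity}
C(\Lambda)=\lim_{r\to\infty}\frac1r\chi(\Lambda^{\otimes r})=\sup_{r\ge1}\frac1r\chi(\Lambda^{\otimes r}),
\end{equation}
in which $\chi$ is the Holevo capacity. Hastings \cite{Has09} showed that the first term of this sequence can be smaller than its limit. He proved that the minimum output entropy of suitable random channels is not additive, and the conclusion for $\chi$ follows by modifying the channels as in \cite{Sho04}.

It is now known that no fixed number of terms suffices in general. Wang obtained unbounded gaps between one and two copies \cite{Wan26}, and also channels for which additivity of the minimum output entropy first fails at an arbitrarily high power (see \cite[Section 1.5]{GYZ27}). Guo, Yao and Zhou \cite{GYZ27} disproved Hastings' two-letter conjecture. Das \cite{Das26} used a direct sum to obtain a channel for which the supremum in \eqref{eq:capacity} is not attained. These channels are designed for the purpose.

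For typical channels, a simpler picture has been proposed. Fukuda and Nechita \cite{FN18} considered a Haar-distributed real isometry $V_n:\C^{d}\to\C^k\otimes\C^n$, with $d\sim tkn$ and $k,t$ fixed, and the channel $\Phi_n$ that discards $\C^n$. They proved that, for a fixed even number of copies and $n\to\infty$, products of Bell states give the least output entropy among inputs independent of $V_n$. They conjectured a two-letter formula for the regularized minimum output entropy, and suggested that the Holevo capacity might behave similarly.

The minimizer in their theorem is far from unique, since every pairing of the copies is equally good. This suggests our question: \emph{can the pairing itself carry a message, and how many copies are needed before this pays off?} We study it for the other output of the same isometry, the channel $\Lambda_n$ that discards $\C^k$. The channels $\Phi_n$ and $\Lambda_n$ have the same minimum output entropy at every tensor power. To communicate efficiently through $\Lambda_n^{\otimes r}$, however, one needs enough inputs of low output entropy to fill most of a space of dimension $d^r$. There are roughly $r^{r/2}$ pairings, which points to the scale $r\approx d^2$. Our analysis has three parts.

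First, we bound from below the Holevo quantity of a uniformly random pairing. Encoding in permutations of entangled systems has been studied in \cite{KK04,HHH05}, and a quadratic scale appears in the second of these papers. The usefulness of letting the grouping of the copies depend on the message is noted in \cite{Das26}, and the recent capacity formula of Schmitt \cite{Sch26} is closely related to the case $r\to\infty$. We need an estimate at finite $r$, which is a short computation.

Second, we prove that no ensemble independent of the channel gains anything, asymptotically, when $r=o(n^2)$. This is the setting of \cite{FN18}, except that $r$ may now be much larger than the dimension. We replace the Weingarten expansion by Schur orthogonality.

Third, we let the ensemble depend on the channel and keep $r$ fixed. The problem then reduces to an entropy inequality in a free product. The one-copy problem was solved by Belinschi, Collins and Nechita \cite{BCN16}. Bounds for all tensor powers of a free model were obtained by Collins and Youn \cite{CY22} through the output purity. When $t$ is fixed and $k$ is large, the purity misses even the leading term of the entropy. We use complex interpolation to get the leading term and the constant term, uniformly in $r$.

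We summarize Theorems \ref{thm:threshold} and \ref{thm:optimal} as follows. Logarithms are natural, and $h(t)=-t\log t-(1-t)\log(1-t)$.

\begin{theorem*}
Fix $k\ge2$ and $t\in(0,1)$, and let $n\to\infty$.
\begin{enumerate}
\item Among ensembles independent of the channel, the best expected Holevo quantity per copy for $\Lambda_n^{\otimes r_n}$ is within $o(1)$ of the best one for a single copy if and only if $r_n=o(n^2)$.
\item With no restriction on the ensembles, almost surely, for every fixed $r$,
\begin{align*}
\tfrac1r\chi(\Lambda_n^{\otimes r})&=\log n-(1-t)\log k-h(t)+O_t(k^{-1/4})+o(1),\\
C(\Lambda_n)&\ge\log n-(1-t)\log k-\tfrac12h(t)-O_t(k^{-2})-o(1).
\end{align*}
The constants in $O_t$ do not depend on $r$ or $n$.
\end{enumerate}
\end{theorem*}

For $t=1/2$ and large $k$, every fixed truncation of \eqref{eq:capacity} thus misses almost half a bit or more once $n$ is large. We know of no earlier example in which a gap of fixed size survives arbitrarily long blocks while the number of Kraus operators stays bounded. Here this is the typical behavior.

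Section \ref{sec:prelim} introduces the model and collects standard facts. Section \ref{sec:pairings} treats random pairings, and Section \ref{sec:group} contains two lemmas on representations. The two parts of the theorem are proved in Sections \ref{sec:fixed} and \ref{sec:optimal}. Section \ref{sec:discussion} describes what remains open.

\section{Preliminaries from quantum information theory and free probability}\label{sec:prelim}

We write $S$ for the von Neumann entropy, $D$ for the relative entropy, $\|\cdot\|_q$ for the Schatten norms, and $\tr$ for the normalized trace. The basic entropy inequalities can be found in \cite{Wil17}. We often use $S(\rho)\ge-\log\Tr\rho^2$. On $\C^m\otimes\C^m$ we put $\Omega=\sum_ie_i\otimes e_i$ and $\omega=\Omega\Omega^*$, so that $\hat\omega=\omega/m$ is the Bell state.

The \emph{Holevo quantity} of a finite ensemble $\mathcal E=\{p_x,\rho_x\}$ for a channel $\Lambda$ is
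$$\chi(\mathcal E,\Lambda)=S(\Lambda(\bar\rho))-\sum_xp_xS(\Lambda(\rho_x)),\qquad \bar\rho=\sum_xp_x\rho_x,$$
and $\chi(\Lambda)$ is its supremum over $\mathcal E$. By data processing, $\chi(\mathcal E,\Lambda)\le S(\bar\rho)$. Decomposing the $\rho_x$ into pure states does not decrease the Holevo quantity.

Throughout, $k\ge2$ and $t\in(0,1)$ are fixed, and $d=d_n=\lfloor tkn\rfloor\ge2$. The isometry $V=V_n:\C^d\to\C^k\otimes\C^n$ consists of the first $d$ columns of a Haar-distributed element of $\mathcal O(kn)$. We set
$$\Phi_n(X)=[\operatorname{id}_k\otimes\Tr_n](VXV^*),\qquad \Lambda_n(X)=[\Tr_k\otimes\operatorname{id}_n](VXV^*),$$
and
$$\sigma_n=\Lambda_n(I/d),\qquad \eta_n=\Phi_n^{\otimes2}(\hat\omega).$$
Inputs may be complex. Besides the random quantity $\chi(\Lambda_n^{\otimes r})$, we consider
$$\chifix_{n,r}=\sup_{\mathcal E}\ \E\,\chi(\mathcal E,\Lambda_n^{\otimes r}),$$
where the ensemble is \emph{fixed}, that is, chosen before $V_n$ is drawn.

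The two marginals of a pure state have the same entropy. For an ensemble of pure states, therefore,
\begin{equation}\label{eq:pure}
\chi(\mathcal E,\Lambda_n^{\otimes r})=S(\Lambda_n^{\otimes r}(\bar\rho))-\sum_xp_xS(\Phi_n^{\otimes r}(\rho_x)).
\end{equation}
Since $\sigma_n\le(k/d)I$, the uniform ensemble $\mathcal E_0$ on the standard basis satisfies, for every $V$,
\begin{equation}\label{eq:basis}
\chi(\mathcal E_0,\Lambda_n^{\otimes r})\ge r\big(S(\sigma_n)-\log k\big)\ge r\log(d/k^2).
\end{equation}
Call an ensemble \emph{spread} if its states are pure and $S(\bar\rho)\ge r\log(d/k^2)$. A pure ensemble that is not spread is worse than $\mathcal E_0$ for every $V$. Hence \emph{both $\chi(\Lambda_n^{\otimes r})$ and $\chifix_{n,r}$ are suprema over spread ensembles}. The next lemma shows that these ensembles give little weight to small subspaces.

\begin{lemma}\label{lem:weight}
Let $\rho$ be a state on $\C^N$ and let $\Pi$ be a projection of rank at most $\beta N$, where $0<\beta<1$. Then
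$$\Tr\rho\Pi\le\frac{\log N-S(\rho)+\log2}{\log(1/\beta)}.$$
\end{lemma}
\begin{proof}
Put $w=\Tr\rho\Pi$. Pinching by $\Pi$ does not decrease entropy, so $S(\rho)\le\log2+w\log(\beta N)+(1-w)\log N$.
\end{proof}

We shall use asymptotic freeness in the following form. Let $(\mathcal A,\tau)$ be the reduced free product of $(\mathcal M_k,\tr)$ and the unital algebra generated by a projection $p$ of trace $t$. Almost surely, for all $m$ and all $X_1,\dots,X_m\in\mathcal M_k$,
\begin{equation}\label{eq:free}
\tr\big[(X_1\otimes I_n)V_nV_n^*\cdots(X_m\otimes I_n)V_nV_n^*\big]\longrightarrow\tau(X_1p\cdots X_mp).
\end{equation}
See \cite[Section 5]{CS06}. (Almost sure convergence also follows from convergence in mean by concentration of measure on the special orthogonal group and the Borel--Cantelli lemma.)

The following state and constants appear in our results:
\begin{gather*}
\eta=t\hat\omega+(1-t)I/k^2\in\mathcal M_{k^2},\qquad \kappa=2\log k-S(\eta)>0,\\
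E_{k,t}=(1-t)\log k+h(t),\qquad \theta=\big(t(1-t)/k\big)^{1/4}.
\end{gather*}
The usual upper bound on the entropy of a mixture gives
\begin{equation}\label{eq:eta}
\tfrac12S(\eta)\le E_{k,t}-\tfrac12h(t).
\end{equation}
Part (1) of the next lemma is the Bell state phenomenon of \cite{CN10,FN18}.

\begin{lemma}\label{lem:limits}
Almost surely, as $n\to\infty$:
\begin{enumerate}
\item $\eta_n\to\eta$;
\item $S(\sigma_n)\ge\log n-\frac{1-t}{tk^2}-o(1)$;
\item there are pure ensembles on $\C^d$ with average $I/d$ and $\sum_xp_xS(\Phi_n(\rho_x))\le E_{k,t}+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The adjoint of $\Phi_n$ is $\Phi_n^*(X)=V^*(X\otimes I)V$. By \eqref{eq:free},
\begin{equation}\label{eq:second}
\tr[\Phi_n^*(X)\Phi_n^*(Y)]\longrightarrow t^{-1}\tau(XpYp)=t\tr(XY)+(1-t)\tr X\tr Y.
\end{equation}
As $V$ is real, $\Tr[\eta_n(X\otimes Y)]=\tr[\Phi_n^*(X)\Phi_n^*(Y^\top)]$, and (1) follows. For (2), let $e_{ab}$ be the matrix units and compute
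$$n\Tr\sigma_n^2=\frac nd\sum_{a,b}\tr[\Phi_n^*(e_{ab})\Phi_n^*(e_{ba})]\longrightarrow1+\frac{1-t}{tk^2}.$$
For (3), write $\Phi_n^*(e_{aa})/d=q_a\rho_a$ with $\rho_a$ a state. Then $\sum_aq_a\rho_a=I/d$. By \eqref{eq:second}, $q_a\to1/k$ and $\Phi_n(\rho_a)\to te_{aa}+(1-t)I/k$, a state of entropy at most $E_{k,t}$. Decompose each $\rho_a$ into pure states and use concavity.
\end{proof}

\section{Ensembles indexed by pairings}\label{sec:pairings}

Let $\mathcal P(r,j)$ be the set of collections of $j$ disjoint pairs in $[r]=\{1,\dots,r\}$. Following \cite{FN18}, associate to $B\in\mathcal P(r,j)$ the state
$$G_B=\Big[\bigotimes_{e\in B}\hat\omega_e\Big]\otimes\Big[\bigotimes_{i\text{ unpaired}}I_i/d\Big]$$
on $(\C^d)^{\otimes r}$. Let $\bar G$ be the uniform average of these states.

\begin{lemma}\label{lem:purity}
If $r\ge2$ and $2j/(r-1)\le x<1$, then $d^r\Tr\bar G^2\le(1-x^2)^{-(d^2-1)/2}$.
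\end{lemma}
\begin{proof}
The components of the multigraph with edges $A\cup B$ are paths and alternating cycles, where a common pair counts as a cycle. Let $c(A,B)$ be the number of cycles. We have
$$d^r\Tr(G_AG_B)=\tr\Big[\prod_{e\in A}d\omega_e\prod_{e\in B}d\omega_e\Big],$$
and the right side factorizes over components. The normalized partial trace of $d\omega$ is $I$, so a path contributes $1$, as one sees by removing its endpoints one at a time. A cycle contributes $d^2$, because the scalar product of the two products of vectors $\Omega$ along it is $d$. Thus $d^r\Tr(G_AG_B)=(1+u)^{c(A,B)}$ with $u=d^2-1$.

Fix $A$, take $B$ uniform, and expand this power as a sum over sets of cycles. Such a set is specified by a subset $A'\subseteq A$, of size $l$ say, and a perfect pairing $B'\subseteq B$ of the $2l$ points covered by $A'$. For each perfect pairing $B'$ of these points,
$$\mathbb P(B'\subseteq B)=\prod_{i<l}\frac{2(j-i)}{(r-2i)(r-2i-1)}.$$
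Moreover $\sum_{B'}u^{c(A',B')}=\prod_{i<l}(u+2i)$. Indeed, one choice of partner for a given point closes a cycle, and each of the other $2l-2$ choices merges two pairs of $A'$; in both cases $l$ decreases by one. Summing over the $\binom jl$ choices of $A'$, we obtain
$$d^r\Tr\bar G^2=\sum_{l=0}^j\frac1{l!}\prod_{i<l}\frac{(2j-2i)^2\,(u/2+i)}{(r-2i)(r-2i-1)}\le\sum_{l\ge0}\frac{x^{2l}}{l!}\prod_{i<l}(u/2+i)=(1-x^2)^{-u/2},$$
where we used $(2j-2i)/(r-2i-1)\le x$.
\end{proof}

Define the ensemble $\mathcal E_{r,j}$ by choosing $B\in\mathcal P(r,j)$ uniformly, placing Bell states on its pairs, and placing independent uniform standard basis vectors on the other sites. It does not depend on the channel.

\begin{proposition}\label{prop:pairing}
If $r\ge2$ and $2j/(r-1)\le x<1$, then for every realization of $V_n$,
$$\chi(\mathcal E_{r,j},\Lambda_n^{\otimes r})\ge r\big(S(\sigma_n)-\log k\big)+j\big(2\log k-S(\eta_n)\big)+\frac{d^2}2\log(1-x^2).$$
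\end{proposition}
\begin{proof}
The average input is $\bar G$, whose one-site marginals are all $I/d$. Therefore
$$rS(\sigma_n)-S(\Lambda_n^{\otimes r}(\bar G))=D\big(\Lambda_n^{\otimes r}(\bar G)\,\|\,\sigma_n^{\otimes r}\big)\le D(\bar G\,\|\,I/d^r)\le\log(d^r\Tr\bar G^2).$$
Each state of the ensemble has output entropy at most $jS(\eta_n)+(r-2j)\log k$. Now apply \eqref{eq:pure} and Lemma \ref{lem:purity}.
\end{proof}

\section{Matrix coefficients of the orthogonal group}\label{sec:group}

Schur orthogonality shows that matrix coefficients of large irreducible representations are small on average. We need a version in which a group element appears together with its inverse. All integrals are with respect to Haar probability measure.

\begin{lemma}\label{lem:schur}
Let $\pi_1,\pi_2$ be finite-dimensional unitary representations of a compact group on $H_1,H_2$. Suppose that $\pi_1\otimes\bar\pi_1$ contains at most $N$ inequivalent irreducible representations. Let $\phi,\psi\in H_1\otimes H_2$ have norm at most $1$, and suppose that $\psi$ is orthogonal to every irreducible subrepresentation of $\pi_1\otimes I$ of dimension less than $M$. Then
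$$\int\big|\langle\phi,(\pi_1(g)\otimes\pi_2(g^{-1}))\psi\rangle\big|^2\,dg\le\sqrt{N/M}.$$
\end{lemma}
\begin{proof}
We can write $\langle\psi,(\pi_1(g)\otimes I)\psi\rangle=\sum_\mu\Tr[\rho_\mu\,\mu(g)]$, where $\mu$ runs over inequivalent irreducible representations of dimension at least $M$, and $\rho_\mu\ge0$, $\sum_\mu\Tr\rho_\mu\le1$. If $f(g)$ is the squared modulus of this function, Schur orthogonality gives
$$\int f=\sum_\mu\frac{\Tr\rho_\mu^2}{\dim\mu}\le\frac1M.$$
Put $\tilde\pi_i=\pi_i\otimes\bar\pi_i$ and $\xi=\psi\otimes\bar\psi$, so that $f(g)=\langle\xi,(\tilde\pi_1(g)\otimes I)\xi\rangle$. Let $P_\alpha$ be the isotypic projections of $\tilde\pi_1\otimes I$. Since $f\ge0$,
$$\|P_\alpha\xi\|^2=\dim\alpha\int\overline{\Tr\alpha(g)}\,f(g)\,dg\le(\dim\alpha)^2/M.$$
The integral in the statement equals $\langle\phi\otimes\bar\phi,K\xi\rangle$, where $K=\int\tilde\pi_1(g)\otimes\tilde\pi_2(g^{-1})\,dg$. Decompose $\tilde\pi_1$ and $\tilde\pi_2$ into irreducibles. Then $K$ is a direct sum of blocks $\int\alpha(g)\otimes\beta(g^{-1})\,dg$. By Schur orthogonality, such a block vanishes for inequivalent $\alpha,\beta$, and is the flip divided by $\dim\alpha$ for $\alpha=\beta$. Hence
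$$\|K\xi\|^2\le\sum_\alpha\frac{\|P_\alpha\xi\|^2}{(\dim\alpha)^2}\le\frac NM.\qedhere$$
\end{proof}

We recall two classical facts about the representation $O\mapsto O^{\otimes s}$ of $\mathcal O(n)$, valid for all $n$ and $s$ \cite[Chapter 10]{GW09}. Its inequivalent irreducible constituents are labelled by certain partitions of $s,s-2,\dots$, so there are at most $2^s$ of them. Its commutant is spanned by the pairings of $2s$ points, so the multiplicities satisfy $\sum_\mu m_\mu^2\le(2s-1)!!\le s^s$.

For $T\subseteq[r]$, let $O^{\otimes T}$ act on $(\C^n)^{\otimes r}$ by $O$ at the sites of $T$ and by the identity elsewhere. The scale $n^2$ enters the converse through the following count.

\begin{lemma}\label{lem:small}
Let $2r\le n^2$, $\delta>0$ and $M\ge1$. Let $\mathcal L\subseteq(\C^n)^{\otimes r}$ be the span of all irreducible subrepresentations of dimension less than $M$ of all the representations $O\mapsto O^{\otimes T}$ with $|T|\ge\delta r$. Then
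$$\dim\mathcal L\le M\,(2n)^r\,(2r/n^2)^{\delta r/2}.$$
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, a set $T$ of size $s\ge\delta r$ contributes a dimension of at most
$$n^{r-s}M\sum_\mu m_\mu\le n^{r-s}M(2s)^{s/2}\le Mn^r(2r/n^2)^{\delta r/2}.$$
There are at most $2^r$ sets $T$.
\end{proof}

\section{Fixed ensembles for growing tensor powers}\label{sec:fixed}

We first show that for $r=o(n^2)$ all fixed inputs in a subspace of very small relative codimension have nearly maximal expected output entropy. Put $\gamma(\eps)=h(\eps)+\eps\log k+\eps$.

\begin{proposition}\label{prop:good}
Let $0<\eps<1/2$ and $r=r_n=o(n^2)$. For large $n$ there are deterministic subspaces $\mathcal G_n\subseteq(\C^d)^{\otimes r}$, of codimension at most $(b_nd)^r$ with $0<b_n\to0$, such that every unit vector $\psi\in\mathcal G_n$ satisfies
$$\E\,S\big(\Phi_n^{\otimes r}(\psi\psi^*)\big)\ge r\big(\log k-\gamma(\eps)\big).$$
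\end{proposition}
\begin{proof}
Choose a basis $X_0=I,X_1,\dots,X_{k^2-1}$ of $\mathcal M_k$ in which $X_a=u_av_a^\top$ for $a\ge1$, with $u_a,v_a$ orthogonal real unit vectors. For example, take the $e_ie_j^\top$ with $i\ne j$ and the $\frac12(e_1+e_i)(e_1-e_i)^\top$ with $i\ge2$. There is a constant $c_k\ge1$ such that $k\|Y\|_2^2\le c_k\sum_a|\Tr YX_a|^2$ on $\mathcal M_k$. Inequalities between positive quadratic forms can be tensored, so
\begin{equation}\label{eq:frame}
k^r\|Y\|_2^2\le c_k^r\sum_{\mathbf a}|\Tr YX_{\mathbf a}|^2\qquad(Y\in\mathcal M_k^{\otimes r}),
\end{equation}
where $X_{\mathbf a}=X_{a_1}\otimes\dots\otimes X_{a_r}$.

\smallskip
\emph{Step 1: the subspace.} Set $\delta=\eps/k^2$, $R=72c_kk^2/\eps$ and $M=R^{2r}$. Let $\mathcal L$ be as in Lemma \ref{lem:small}, and let $\Pi$ project onto $(\C^k)^{\otimes r}\otimes\mathcal L$. Define $\mathcal G_n$ as the spectral subspace for $[0,1/M]$ of the positive operator
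$$\E\big[(V^{\otimes r})^*\,\Pi\,V^{\otimes r}\big].$$
This operator has trace at most $k^r\dim\mathcal L$. Hence the codimension of $\mathcal G_n$ is at most $Mk^r\dim\mathcal L\le(b_nd)^r$, with
$$b_n=\frac{2knR^4}{d}\Big(\frac{2r}{n^2}\Big)^{\delta/2}\longrightarrow0.$$
Fix a unit vector $\psi\in\mathcal G_n$, and put $\zeta=V^{\otimes r}\psi$ and $Z=\Phi_n^{\otimes r}(\psi\psi^*)$. By construction, $\E\|\Pi\zeta\|^2\le1/M$.

\smallskip
\emph{Step 2: correlations among many sites.} We claim that if at least $\eps r$ letters of $\mathbf a$ are nonzero, then
\begin{equation}\label{eq:high}
\E|\Tr ZX_{\mathbf a}|^2\le4(18/R)^r.
\end{equation}
Some letter $b\ne0$ occurs at least $\delta r$ times in $\mathbf a$. Put $Q=v_bv_b^\top$ and $Q'=I-Q$. For a Haar matrix $O\in\mathcal O(n)$ independent of $V$, let
$$g_O=Q\otimes O+Q'\otimes I_n\in\mathcal O(kn).$$
The isometry $g_OV$ has the same law as $V$. For $X\in\mathcal M_k$,
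$$g_O^\top(X\otimes I)g_O=Q'XQ\otimes O+QXQ'\otimes O^{-1}+(QXQ+Q'XQ')\otimes I.$$
For $X=X_a$ the three coefficients are contractions, and for $X=X_b$ only the first is nonzero. After replacing $V$ by $g_OV$, the number $\Tr ZX_{\mathbf a}$ thus becomes a sum of at most $3^r$ terms
$$\big\langle\phi,\ O^{\otimes T}(O^{-1})^{\otimes T'}\zeta\big\rangle.$$
Here $T,T'\subseteq[r]$ are disjoint, $|T|\ge\delta r$, and $\phi$ has norm at most $1$ and does not depend on $O$.

Split $\zeta=(I-\Pi)\zeta+\Pi\zeta$. Lemma \ref{lem:schur} applies to the first summand, with $H_1$ the product of the factors $\C^n$ at the sites of $T$, with $H_2$ the product of all other factors, and with $N=4^r$. The mean square of each term over $O$ is therefore at most $2\sqrt{4^r/M}+2\|\Pi\zeta\|^2$. The average of this over $V$ is at most $4(2/R)^r$, and \eqref{eq:high} follows.

\smallskip
\emph{Step 3: the purity.} Write $Z=\sum_{T\subseteq[r]}Z_T$, where $Z_T$ lies in the tensor product of the traceless matrices at the sites of $T$ and the scalars elsewhere. This decomposition is orthogonal. Apply \eqref{eq:frame} to $Y=\sum_{|T|\ge\eps r}Z_T$. We have $\Tr YX_{\mathbf a}=\Tr ZX_{\mathbf a}$ for the words of Step 2, and $\Tr YX_{\mathbf a}=0$ for all others. Thus
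$$\E\,k^r\|Y\|_2^2\le4(18c_kk^2/R)^r=4(\eps/4)^r\le\eps.$$
Next, $Z_T$ is an orthogonal component of the tensor product of the marginal of $Z$ on $T$ with the maximally mixed state on the other sites. Hence $k^r\|Z_T\|_2^2\le k^{|T|}$. There are at most $e^{rh(\eps)}$ sets with $|T|<\eps r$, so
$$\E\,k^r\Tr Z^2\le k^{\eps r}e^{rh(\eps)}+\eps\le e^{r\gamma(\eps)}.$$
By Jensen's inequality $\E S(Z)\ge-\log\E\Tr Z^2$, which gives the result.
\end{proof}

We can now locate the threshold. For a sequence $(r_n)$ of positive integers, the gain per copy is
$$\Delta_n=\frac1{r_n}\chifix_{n,r_n}-\chifix_{n,1}.$$
Product ensembles show that $\Delta_n\ge0$.

\begin{theorem}\label{thm:threshold}
Fix $k\ge2$ and $t\in(0,1)$. Then $\Delta_n\to0$ if and only if $r_n/n^2\to0$. More precisely:
\begin{enumerate}
\item If $r_n=o(n^2)$, then $\frac1{r_n}\chifix_{n,r_n}=\E S(\sigma_n)-\log k+o(1)$.
\item Along any subsequence on which $r_n/d_n^2\to\lambda\in(0,\infty]$,
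$$\liminf\Delta_n\ge\frac12\sup_{0<x<1}\Big[\kappa x+\frac1\lambda\log(1-x^2)\Big]>0.$$
For $\lambda=\infty$ the right side is $\log k-\frac12S(\eta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bound in (1) is \eqref{eq:basis}. For the upper bound, take a fixed spread ensemble $\{p_x,\psi_x\psi_x^*\}$. We estimate the two terms of \eqref{eq:pure}, uniformly in the ensemble.

The law of $V$ is invariant under right multiplication by $\mathcal O(d)$, and $\int O\rho O^\top dO=I/d$ for every state $\rho$. By concavity, $\E S(\Lambda_n(\rho))\le\E S(\sigma_n)$. Subadditivity then gives
$$\E S(\Lambda_n^{\otimes r}(\bar\rho))\le r\,\E S(\sigma_n).$$

Fix $\eps\in(0,1/2)$ and let $w_x$ be the squared distance from $\psi_x$ to the subspace $\mathcal G_n$ of Proposition \ref{prop:good}. By Lemma \ref{lem:weight},
$$\sum_xp_xw_x\le\frac{2r\log k+\log2}{r\log(1/b_n)}\longrightarrow0.$$
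So the indices with $w_x>\eps^2$ have total probability $o(1)$. For any other index, the state $\psi_x\psi_x^*$ is within trace distance $\eps$ of a pure state in $\mathcal G_n$ (trace distance being half the trace norm). By the Fannes--Audenaert inequality \cite{Aud07}, the outputs of these two states under $\Phi_n^{\otimes r}$ have entropies differing by at most $\eps r\log k+h(\eps)\le r\gamma(\eps)$. Consequently
$$\frac1r\sum_xp_x\,\E S\big(\Phi_n^{\otimes r}(\psi_x\psi_x^*)\big)\ge\log k-2\gamma(\eps)-o(1).$$
Letting $\eps\to0$ proves (1).

Part (1) applies in particular to $r_n=1$. It follows that $\Delta_n\to0$ whenever $r_n=o(n^2)$. For (2), fix $x$ and use Proposition \ref{prop:pairing} with $j=\lfloor x(r_n-1)/2\rfloor$. We have $\E S(\eta_n)\to S(\eta)$ by Lemma \ref{lem:limits} and bounded convergence, which gives the stated bound. It is positive for small $x$ because $\kappa>0$. Finally, if $r_n/n^2$ does not tend to zero, then (2) applies along some subsequence.
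\end{proof}

\section{Optimal ensembles for fixed tensor powers}\label{sec:optimal}

We now allow the ensemble to depend on $V_n$. We first prove an entropy bound for all tensor powers of the free limit of $V_n$. For large $k$ this bound is false at finite $n$, because Bell states violate it. We then show that it remains true on average over spread ensembles.

Let $\mathcal H=L^2(\mathcal A,\tau)$, with cyclic vector $\xi_0$, and put $y=(p-t)/\sqrt{t(1-t)}$. Then $\tau(y)=0$ and $\tau(y^2)=1$. In the usual description of a free product \cite{VDN92}, $\mathcal H$ is the orthogonal sum of $\C\xi_0$ and the alternating tensor products of $\C y$ and the space of traceless matrices in $\mathcal M_k$.

Let $\mathcal K$ be the closed span of $\xi_0$ and the words whose leftmost letter is a traceless matrix. Let $W:\mathcal K\to\mathcal H$ be the inclusion and put $L=yW$. The map $L$ is an isometry onto $\mathcal K^\perp$, and every traceless matrix sends its range into $\mathcal K$. Thus
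\begin{equation}\label{eq:relations}
W^*W=I,\qquad W^*L=0,\qquad L^*XL=\tr(X)\,I\quad(X\in\mathcal M_k).
\end{equation}
The action of $\mathcal M_k$ identifies $\mathcal H$ with $\C^k\otimes\mathcal F$ for some Hilbert space $\mathcal F$. The last relation in \eqref{eq:relations} then says that
\begin{equation}\label{eq:L}
L\xi=k^{-1/2}\sum_{a=1}^ke_a\otimes J(e_a\otimes\xi)
\end{equation}
for an isometry $J:\C^k\otimes\mathcal K\to\mathcal F$. Define the isometry
$$V_\infty=t^{-1/2}pW=\sqrt{1-t}\,L+\sqrt t\,W.$$
Since $\mathcal H=\mathcal K\oplus y\mathcal K$ and $py$ is a multiple of $p$, its range is $p\mathcal H$. Hence $V_\infty V_\infty^*=p$.

For a vector in a bipartite Hilbert space, $\|\cdot\|_q$ denotes the Schatten norm of its coefficient matrix. In particular, $\|\cdot\|_4^2$ is the Hilbert--Schmidt norm of either marginal. On $\mathcal H^{\otimes r}$ we use the bipartition $(\C^k)^{\otimes r}:\mathcal F^{\otimes r}$.

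\begin{lemma}\label{lem:four}
Let $a,b\in\C$ satisfy $|a|^4=(1-t)k$ and $|b|^4=t$. For all $r$ and all $\psi\in\mathcal K^{\otimes r}$,
$$\|(aL+bW)^{\otimes r}\psi\|_4\le(1+\theta)^r\|\psi\|.$$
\end{lemma}
\begin{proof}
Let $\Gamma:\mathcal K'\to\mathcal B'\otimes\mathcal F'$ be a bounded map with $\|\Gamma\phi\|_4\le\nu\|\phi\|$ for all $\phi$. We show that $(aL+bW)\otimes\Gamma$ satisfies the same bound with constant $(1+\theta)\nu$. The lemma then follows by induction, starting from the identity map of $\C$.

A block matrix satisfies $\|Y\|_4^2\le\sum_{i,j}\|Y_{ij}\|_4^2$ \cite{BK90}. To see this, apply the triangle inequality to $\|YY^*\|_2$, written as a sum over block columns, and then do the same for the adjoint of each column. It follows that for any Hilbert spaces $\mathcal C,\mathcal D$ and any $\phi\in\mathcal C\otimes\mathcal D\otimes\mathcal K'$,
\begin{equation}\label{eq:ancilla}
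\|(I\otimes\Gamma)\phi\|_4\le\nu\|\phi\|\quad\text{for the bipartition }\ \mathcal C\otimes\mathcal B':\mathcal D\otimes\mathcal F'.
\end{equation}

Take a unit vector $\psi\in\mathcal K\otimes\mathcal K'$. Let $A$ and $B$ be the coefficient matrices of $(L\otimes\Gamma)\psi$ and $(W\otimes\Gamma)\psi$. By \eqref{eq:ancilla}, $\Tr(BB^*)^2\le\nu^4$. Let $\alpha$ and $\beta$ be the marginals of $(I\otimes\Gamma)\psi$ on $\mathcal B'$ and on $\mathcal K\otimes\mathcal F'$. Again by \eqref{eq:ancilla}, $\|\alpha\|_2=\|\beta\|_2\le\nu^2$.

By \eqref{eq:L}, $AA^*=(I/k)\otimes\alpha$. Since $W$ is an isometry, the partial trace of $BB^*$ over $\C^k$ is $\alpha$. Hence
$$\Tr(AA^*)^2=\Tr(AA^*BB^*)=\Tr\alpha^2/k\le\nu^4/k.$$

The matrices $A^*A$ and $B^*B$ are the transposes of the marginals on $\mathcal F\otimes\mathcal F'$. By \eqref{eq:L}, the first of these marginals is $(J\otimes I)\big((I/k)\otimes\beta\big)(J\otimes I)^*$. Therefore
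$$\|AB^*\|_2^2=\Tr(A^*AB^*B)=\Tr(\beta\beta')/k,$$
where $\beta'$ is the marginal on $\mathcal K\otimes\mathcal F'$ of $(I\otimes\Gamma)\phi$, for
$$\phi=\big((I_k\otimes J^*)W\otimes I\big)\psi\in(\C^k\otimes\C^k)\otimes\mathcal K\otimes\mathcal K'.$$
As $\|\phi\|\le1$, \eqref{eq:ancilla} gives $\|\beta'\|_2\le\nu^2$. So $\|AB^*\|_2\le\nu^2/\sqrt k$.

Finally, $|ab|/\sqrt k=\theta$ and $|a|^4/k+|b|^4=1$. The estimates above yield
\begin{align*}
\|aA+bB\|_4^2&\le\big\||a|^2AA^*+|b|^2BB^*\big\|_2+2|ab|\,\|AB^*\|_2\\
&\le\big(\sqrt{1+2\theta^2}+2\theta\big)\nu^2\le(1+\theta)^2\nu^2.\qedhere
\end{align*}
\end{proof}

We turn this into an entropy bound by differentiating an interpolation inequality at its endpoint, a method that goes back to Hirschman \cite{Hir57}. Put
$$E^-_{k,t}=E_{k,t}-4\log(1+\theta).$$

\begin{proposition}\label{prop:free}
For every $r$ and every unit vector $\psi\in\mathcal K^{\otimes r}$, the marginal of $V_\infty^{\otimes r}\psi$ on $(\C^k)^{\otimes r}$ has entropy at least $rE^-_{k,t}$.
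\end{proposition}
\begin{proof}
Put
$$a(z)=(1-t)^{1/2-z/4}k^{z/4},\qquad b(z)=t^{1/2-z/4},\qquad F(z)=\big(a(z)L+b(z)W\big)^{\otimes r}\psi.$$
The function $F$ is entire and bounded on the strip $0\le\operatorname{Re}z\le1$. Its values lie in the span of $2^r$ vectors of finite Schmidt rank, so we may regard them as matrices of a fixed finite size. By \eqref{eq:relations},
$$\|F(z)\|_2^2=\big(|a(z)|^2+|b(z)|^2\big)^r,$$
which equals $1$ for $\operatorname{Re}z=0$. By Lemma \ref{lem:four}, $\|F(z)\|_4\le(1+\theta)^r$ for $\operatorname{Re}z=1$. The three-lines theorem for Schatten norms (see e.g.\ \cite{Bei13}) gives
$$\|F(s)\|_q\le(1+\theta)^{rs},\qquad \frac1q=\frac12-\frac s4,\quad 0<s<1.$$
Let $Z_s$ be the marginal of $F(s)/\|F(s)\|_2$ on $(\C^k)^{\otimes r}$. Its R\'enyi entropy of order $q/2>1$ equals $\frac4s\log(\|F(s)\|_2/\|F(s)\|_q)$, and is at most $S(Z_s)$. Thus
$$S(Z_s)\ge\frac{2r}s\log\big[(1-t)^{1-s/2}k^{s/2}+t^{1-s/2}\big]-4r\log(1+\theta).$$
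As $s\to0$, the first term tends to $rE_{k,t}$, and $F(s)$ tends to $V_\infty^{\otimes r}\psi$.
\end{proof}

The passage to finite $n$ uses only convergence of moments. Outlying eigenvalues may exist, but a spread ensemble gives negligible weight to their eigenvectors.

\begin{proposition}\label{prop:transfer}
Almost surely, for every fixed $r$,
$$\liminf_{n\to\infty}\ \inf_{\{p_x,\rho_x\}\ \mathrm{spread}}\ \sum_xp_xS(\Phi_n^{\otimes r}(\rho_x))\ge rE^-_{k,t}.$$
\end{proposition}
\begin{proof}
We work on the event where \eqref{eq:free} holds. We may assume $E^-_{k,t}>0$, and we fix $0<\eps<rE^-_{k,t}$. By compactness, there is a finite set $\Sigma$ of invertible states on $(\C^k)^{\otimes r}$ such that every state $Z$ satisfies $D(Z\|\sigma)<\eps$ for some $\sigma\in\Sigma$. For $\sigma\in\Sigma$, put $H=-\log\sigma\ge0$ and
$$A_{n,\sigma}=(V_n^{\otimes r})^*(H\otimes I)V_n^{\otimes r},\qquad n\le\infty.$$
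Since $\Tr ZH\ge S(Z)$ for all states $Z$, Proposition \ref{prop:free} shows that $A_{\infty,\sigma}\ge rE^-_{k,t}\,I$.

Expand $H$ in elementary tensors and apply \eqref{eq:free} at each site. For every $m\ge1$ this gives
$$d^{-r}\Tr A_{n,\sigma}^m\longrightarrow t^{-r}\tau^{\otimes r}\big((Hp^{\otimes r})^m\big)=\langle\xi_0^{\otimes r},A_{\infty,\sigma}^m\,\xi_0^{\otimes r}\rangle.$$
The equality uses $V_\infty V_\infty^*=p$ and $V_\infty\xi_0=t^{-1/2}p\xi_0$. The operators $A_{n,\sigma}$ are uniformly bounded, so their empirical spectral measures converge weakly to a measure supported in $[rE^-_{k,t},\infty)$.

Let $\Pi_n$ project onto the span of the eigenvectors of all the $A_{n,\sigma}$, $\sigma\in\Sigma$, with eigenvalue at most $rE^-_{k,t}-\eps$. We have shown that its rank is $o(d^r)$. Also $A_{n,\sigma}\ge(rE^-_{k,t}-\eps)(I-\Pi_n)$ for each $\sigma$. Hence every input $\rho$ satisfies
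$$S(\Phi_n^{\otimes r}(\rho))\ge\min_{\sigma\in\Sigma}\Tr\rho A_{n,\sigma}-\eps\ge(rE^-_{k,t}-\eps)(1-\Tr\rho\Pi_n)-\eps.$$
Average this over the ensemble. By Lemma \ref{lem:weight}, $\Tr\bar\rho\,\Pi_n\to0$ uniformly over spread ensembles. It remains to let $\eps\to0$.
\end{proof}

\begin{theorem}\label{thm:optimal}
Fix $k\ge2$ and $t\in(0,1)$. Almost surely, the following hold as $n\to\infty$.
\begin{enumerate}
\item For every fixed $r\ge1$,
$$-\frac{1-t}{tk^2}-o(1)\le\frac1r\chi(\Lambda_n^{\otimes r})-\big(\log n-E_{k,t}\big)\le4\log(1+\theta)+o(1).$$
\item For every sequence with $r_n/n^2\to\infty$,
$$C(\Lambda_n)\ge\frac1{r_n}\chi(\Lambda_n^{\otimes r_n})\ge\log n-E_{k,t}+\frac{h(t)}2-\frac{1-t}{tk^2}-o(1).$$
\end{enumerate}
In particular,
\begin{equation}\label{eq:gap}
\inf_{r\ge1}\ \liminf_{n\to\infty}\Big[C(\Lambda_n)-\frac1r\chi(\Lambda_n^{\otimes r})\Big]\ge\frac{h(t)}2-4\log(1+\theta)-\frac{1-t}{tk^2}.
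\end{equation}
The right side tends to $h(t)/2$ as $k\to\infty$. It exceeds $0.005$ for $t=1/2$ and every $k\ge4000$.
\end{theorem}
\begin{proof}
For the upper bound in (1), restrict to spread ensembles, bound the first term of \eqref{eq:pure} by $r\log n$, and apply Proposition \ref{prop:transfer}. The lower bound follows from $\chi(\Lambda_n^{\otimes r})\ge r\chi(\Lambda_n)$, \eqref{eq:pure}, and parts (2) and (3) of Lemma \ref{lem:limits}.

For (2), fix $x\in(0,1)$. Proposition \ref{prop:pairing} with $j=\lfloor x(r_n-1)/2\rfloor$ gives
$$\frac1{r_n}\chi(\Lambda_n^{\otimes r_n})\ge S(\sigma_n)-\log k+\frac{\kappa x}2-o(1).$$
Since $x$ is arbitrary, the left side is at least $S(\sigma_n)-\frac12S(\eta)-o(1)$. Now use Lemma \ref{lem:limits}(2) and \eqref{eq:eta}.

Subtracting (1) from (2) gives \eqref{eq:gap}. For $t=1/2$ and $k\ge4000$ we have $\theta<0.089$, so $4\log(1+\theta)<0.3411$, while $h(t)/2>0.3465$ and $k^{-2}<10^{-7}$.
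\end{proof}

There is also a version that treats $\Phi_n$ and $\Lambda_n$ symmetrically. The \emph{entanglement of formation} $E_F$ of a bipartite state is the least average marginal entropy of a decomposition into pure states. The \emph{entanglement cost} is $E_C(\varrho)=\lim_rE_F(\varrho^{\otimes r})/r$ \cite{HHT01}. For the next statement only, we use a special case of Schmitt's marginal bound \cite[Theorem 1.1]{Sch26}: if a swap-invariant state $\varrho'$ on two copies of a bipartite system has both marginals equal to $\varrho$, then $E_C(\varrho)\le\frac12E_F(\varrho')$.

\begin{corollary}\label{cor:cost}
Let $\varrho_n=V_nV_n^*/d$, a state on $\C^k\otimes\C^n$. Almost surely, for every fixed $r$,
$$E^-_{k,t}-o(1)\le\frac1rE_F(\varrho_n^{\otimes r})\le E_{k,t}+o(1),\qquad\text{whereas}\qquad E_C(\varrho_n)\le E_{k,t}-\frac{h(t)}2+o(1).$$
\end{corollary}
\begin{proof}
The pure decompositions of $\varrho_n^{\otimes r}$ are the images under $V_n^{\otimes r}$ of the pure ensembles with average $I/d^r$. These are spread, so Proposition \ref{prop:transfer} gives the lower bound. Products of the ensemble in Lemma \ref{lem:limits}(3) give the upper bound. For the cost, apply the marginal bound to the pure state $\varrho'=V_n^{\otimes2}\hat\omega(V_n^{\otimes2})^*$, for which $E_F(\varrho')=S(\eta_n)$, and use Lemma \ref{lem:limits}(1) and \eqref{eq:eta}.
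\end{proof}

\section{Discussion}\label{sec:discussion}

The freedom to choose the pairing in \cite{FN18} has no effect on the minimum output entropy, but it does affect the transmission of information. Every signal in $\mathcal E_{r,j}$ is entangled only within pairs of copies. Yet for large $k$ these signals asymptotically outperform every ensemble on blocks of bounded length, even one that is adapted to the channel and entangled across the whole block.

By \eqref{eq:gap}, for large $k$ the limits $n\to\infty$ and $r\to\infty$ of $\frac1r\chi(\Lambda_n^{\otimes r})-\log n$ cannot be exchanged. In particular, the Holevo analogue of the two-letter formula proposed in \cite{FN18} fails for $\Lambda_n$, with two replaced by any fixed number. This does not decide the conjectures of that paper about the minimum output entropy, or about the Holevo capacity of $\Phi_n$.

For $\Phi_n$, the pairings are useful much sooner. The states $\Phi_n^{\otimes r}(G_B)$ converge to the images of their $k$-dimensional analogues under the $r$-th tensor power of the depolarizing channel with parameter $\sqrt t$. This map does not decrease entropy, so Lemma \ref{lem:purity} in dimension $k$ gives, almost surely,
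$$\liminf_{n\to\infty}\chi(\Phi_n^{\otimes r})\ge j\kappa+\frac{k^2}2\log(1-x^2)\qquad\text{whenever }\ \frac{2j}{r-1}\le x<1.$$
Here the number of copies needed to approach the rate $\kappa/2$ does not grow with $n$.

Two questions remain open. First, our converse reaches all $r=o(n^2)$ only for ensembles independent of the channel. For adapted ensembles it is proved for fixed $r$, and up to the error $4\log(1+\theta)$. We conjecture that the upper bound of Theorem \ref{thm:optimal}(1) holds throughout the range $r=o(n^2)$.

Second, above the threshold we have only lower bounds. It is natural to ask whether random pairings are then optimal among fixed ensembles, that is, whether
$$\lim_{n\to\infty}\Delta_n\stackrel{?}{=}\log k-\tfrac12S(\eta)\qquad\text{when } r_n/n^2\to\infty.$$

\end{document}
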